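# Second-Order River Tracking for LITE: Optimal Error Bounds in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

LITE (Zhu et al., 2026) speeds up preconditioned momentum methods by multiplying the learning rate by $\chi$ in flat directions and raising the Hessian damping there. Its main theorem concerns a river-valley landscape that rotates at a small rate $\varepsilon$. After a transient, it bounds both the squared distance to the river and the squared error of the reduced dynamics by $O(\varepsilon)$. We improve these bounds to $O(\varepsilon^2)$ and $O(\varepsilon^4)$ under weaker assumptions, and show that both exponents are optimal. The analysis covers the ODE and the discrete algorithm together. With time step $h\in[0,1]$, the distance is of order $\delta=\chi\varepsilon(1+h\chi)$ and the tracking error is of order $\chi^2\varepsilon\delta$. An analytic example attains both orders. For a start near the river and under a third-derivative bound, the estimates extend to every linearly stable learning rate. We also prove a convergence rate for the actual trajectory, and a two-sided formula for its loss decrease when the flat curvature is small.

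## 1 Introduction

The river-valley model [2] pictures the pre-training loss as a steep valley whose floor, the river, descends slowly. The walls limit the learning rate, while long-run progress is made along the floor. LITE [1] exploits this by treating the two kinds of directions differently.

Zhu et al. justify the method in two steps. Their Theorem 1 shows that the LITE flow approaches the river and that its projection follows a momentum system on the river, up to an error. Their Theorem 2 gives a convergence rate for that system. This leaves three gaps:

1. **Coarse error bounds.** The distance and the tracking error are only shown to be $O(\sqrt\varepsilon)$. No attraction is obtained when the sharp damping $\beta_1$ is zero, which is the value used for SOAP-LITE.
2. **Continuous time only.** The theorems do not cover the algorithm, whose long flat steps leave a curved river along its tangent.
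3. **An idealized rate.** The rate is proved with the tracking error set to zero.

We therefore ask:

- How accurately does LITE follow the river, and how large can $\chi$ be?
- How fast does its actual trajectory lower the loss?

**Our contributions** answer both questions.

- We prove **second-order tracking** (Theorem 1), with the gains shown in Table 1. The theorem includes the discrete algorithm, $\beta_1=0$, and inexact projectors. Its constants do not depend on $\chi$, the dimension, the horizon, the flat curvature, or the condition number of the preconditioner.
- We prove **matching lower bounds** (Theorem 2). The flow stays near the river for $\chi$ up to order $\varepsilon^{-1}$, and the algorithm up to order $\varepsilon^{-1/2}$. At these scales the distance can be a fixed fraction of the valley width.
- We extend the bounds locally to the **whole linearly stable range** of learning rates (Theorem 3).
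- We give **guarantees for the actual trajectory** (Theorem 4). These identify $\chi(\beta_2+1/\alpha)$ as the coefficient of loss decrease on a flat river.

| | Zhu et al. [1] | This paper |
|---|---|---|
| Squared distance | $K+\varepsilon$ | $K+\varepsilon^2$ |
| Squared tracking error | $K+\varepsilon^2b+\varepsilon\int Kb$ | $\varepsilon^2K+\varepsilon^4b+\varepsilon^4\int Kb$ |
| Decay rate of $K$ | $\min\{\alpha/2,\lambda\beta_1\eta\}$ | $\min\{\alpha/2,\lambda(\beta_1+\theta)\eta\}$, $\theta>0$ |

*Table 1: Bounds for the flow at fixed $\chi$, up to constants. Here $K$ is a forgetting kernel, and $b$ is the squared size of the gradient and momentum on the river.*

## 2 Related Work

**River-Valley Dynamics.** The closest work is [1]. We take from it the high-dimensional preconditioned setting, the projection $\Phi$, the reduced system, and the basic energy functions. Wen et al. [2] introduced the model for a one-dimensional river and proved an $O(\varepsilon)$ distance bound for gradient flow and gradient descent. Lu et al. [3] treat heavy-ball momentum started on a one-dimensional river, with third derivatives of order $\varepsilon$. They obtain distance $O(\varepsilon^{3/4})$ for learning rates almost up to the quadratic stability threshold.

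Theorem 3 gives distance $O(\varepsilon)$ in any dimension, with third derivatives of order one. However, it fixes the condition number and the stability margin, which [3] lets vary with $\varepsilon$, and its domain hypothesis is that of [1]. The speed estimates in [2, 3] are first order in $\varepsilon$. They compare with gradient flow on the river, whereas we use the reduced system of [1].

**Flat-Direction Acceleration.** Doikov et al. [5] bound the complexity of gradient methods that precondition the top Hessian eigenspace. A sequel to LITE [4] adds slow momentum in flat directions and analyzes it on linear regression. Chen et al. [6] observe fast Hessian rotation at large learning rates, a regime outside both [1] and this paper.

**Model Reduction and Lyapunov Methods.** Projection along fast fibers is classical [7], and differentiability of limit maps goes back to Falconer [10]. The river is an intrinsic low-dimensional manifold in the sense of Maas and Pope [8]. Kaper and Kaper [9] showed that such a manifold differs from the slow manifold by a curvature term. That theory requires slow tangential motion, which Theorem 1 does not assume. Shifting the momentum by a multiple of the gradient in the energy follows [11]. The frozen-coefficient argument in Theorem 3 is standard for slowly varying systems [12].

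## 3 Preliminary

**Notations.** Let $U\subset\mathbb R^p$ be open and $f\in C^2(U)$. The preconditioner is a $C^1$ field $F(w)\succ0$. Write $\langle u,v\rangle_w=u^\top F(w)v$, with vector norm $|\cdot|_w$ and operator norm $\|\cdot\|_w$. We omit $w$ when it is the point of evaluation.

Let $P(w)$ be a $C^1$ field of $F(w)$-orthogonal projectors, and let $Q=I-P$. Vectors in their ranges are called *sharp* and *flat*, respectively. Set
$$g=F^{-1}\nabla f,\qquad H=F^{-1}\nabla^2f,\qquad x=Pg,\qquad y=Qg.$$

### 3.1 LITE in Continuous and Discrete Time

Fix $\alpha>0$, $\beta_1,\beta_2\ge0$, $\chi\ge1$, and a continuous non-increasing schedule $0<\eta(t)\le\bar\eta$. The update direction is
$$\mathcal D(w,m)=PF^{-1}(m+\beta_1\nabla f)+\chi\,QF^{-1}(m+\beta_2\nabla f).$$
For $0<h\le\min\{1,1/\alpha\}$, put $t_k=kh$, $\eta_k=\eta(t_k)$, $m_{-1}=0$, and
$$m_k=(1-h\alpha)m_{k-1}+h\nabla f(w_k),\qquad w_{k+1}=w_k-h\eta_k\mathcal D(w_k,m_k).\tag{1}$$
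Let $w(t)$ interpolate the iterates linearly, and write $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. Time derivatives are right derivatives.

The case $h=0$ denotes the flow $\dot w=-\eta\mathcal D(w,m)$, $\dot m=-\alpha m+\nabla f(w)$, with $w(0)=w_0$ and $m(0)=0$. Then $\underline t=t$, and every time counts as a grid time. Thus $h=1$ is Algorithm 1 of [1], and $h=0$ is the ODE analyzed there.

## 4 Theoretical Analysis of Training Dynamics

**Assumption 1 (River Structure).** For every $w\in U$, the solution of $\partial_\tau\psi_\tau=-x(\psi_\tau)$, $\psi_0=w$, stays in $U$ and converges to a point $\Phi(w)\in U$. The *river* is $\mathcal R=\{w\in U:x(w)=0\}$.

**Assumption 2 (Regularity).** There are $0<\lambda\le L$ and $G,\varepsilon>0$ such that, throughout $U$:

1. $|g|\le G$, and $\lambda|v|^2\le\langle v,Hv\rangle\le L|v|^2$ for sharp $v$.
2. $\|\nabla P[u]\|\le\varepsilon|u|/G$ and $\|F^{-1}\nabla F[u]\|\le\varepsilon|u|/G$ for all $u$.
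3. $\|QHP\|\le\varepsilon$.

The assumptions of [1] imply these. There $f$ is analytic and $P$ is an exact Hessian eigenprojector commuting with $F$, so $QHP=0$. Lemma 3 below shows that, for small $\varepsilon$, the river is a $C^1$ manifold and $\Phi$ is $C^1$. Let $P_{\mathcal R}(z)$ be the $F(z)$-orthogonal projector onto $T_z\mathcal R$.

Put $z(t)=\Phi(w(t))$. Define the river momentum $s$ in the same way as $m$, with $\nabla f(z)$ in place of $\nabla f(w)$. The *tracking error* $\mathcal E$ is defined by
$$\dot z(t)=-\eta(\underline t)\big(\chi P_{\mathcal R}(z(t))\,q(\underline t)+\mathcal E(t)\big),\qquad q=F(z)^{-1}\big(s+\beta_2\nabla f(z)\big).\tag{2}$$
For $h=0$ this is exactly the perturbation $\epsilon_{z,t}$ of [1]. Finally, set
$$b(t)=\Big(|P_{\mathcal R}(z)g(z)|^2+|P_{\mathcal R}(z)F(z)^{-1}s|^2\Big)\Big|_{\underline t},\qquad \kappa=\chi\varepsilon,\qquad \delta=\chi\varepsilon(1+h\chi).$$

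**Theorem 1 (Attraction and second-order tracking).** *Suppose that Assumptions 1 and 2 hold, and that for some $\bar\sigma\in(0,1)$,*
$$\sigma:=\tfrac12h\bar\eta L(\beta_1+1/\alpha)\le\bar\sigma.$$
*There are $c,C,\theta>0$, depending only on $(\alpha,\beta_1,\beta_2,\bar\eta,\lambda,L,\bar\sigma)$, with the following property. Define*
$$\iota(t)=(1-\sigma)\min\{\alpha/2,\ \lambda(\beta_1+\theta)\eta(\underline t)\},\qquad K(t,\tau)=\exp\Big(-\int_\tau^t\iota\Big),$$
$$M(t)=K(t,0)|x(w_0)|^2+\delta^2b(t)+\delta^2\int_0^tK(t,\tau)\,\eta(\underline\tau)\,b(\tau)\,d\tau.$$
*If $\delta\le c$ and $w([0,T])\subset U$, then for all $t\in[0,T]$,*
$$|w(t)-z(t)|^2_{z(t)}\le C\,M(t),\qquad |\mathcal E(t)|^2_{z(t)}\le C\chi^2\kappa^2M(t).\tag{3}$$
*Moreover, $M(t)\le K(t,0)|x(w_0)|^2+CG^2\delta^2$.*

The proof is in Appendix A.2. For $h=0$ the condition on $\sigma$ is void, and (3) gives Table 1. Containment in $U$ is also assumed in [1].

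Three cancellations produce the gain:

- The gradient of the height $f-f\circ\Phi$ equals $x$ up to an error that vanishes on the river.
- On the river, $\nabla\Phi$ and $P_{\mathcal R}$ differ only by $O(\varepsilon^2)$ on flat vectors.
- The momentum mismatch $m-s$ is almost sharp, so $P_{\mathcal R}$ removes its leading part.

The next result shows that the remaining orders are attained.

**Theorem 2 (Optimality).** *Let $\alpha=\eta=1/4$ and $\beta_1=\beta_2=1$. There are absolute constants $c,C>0$ such that the following holds whenever $h\in[0,1]$, $\chi\ge C$ and $0<\delta\le c$. There is an analytic $f$ on a planar domain $U$ satisfying Assumptions 1 and 2 with $F=I$, $\lambda=1$, $L=6/5$, $G=2$, and $P$ the top Hessian eigenprojector. From some $w_0\in\mathcal R$, the trajectory stays in $U$ up to time $1/\kappa$, and at every grid time $t\in[C,1/\kappa]$,*
$$|w(t)-z(t)|\ge\delta/7,\qquad |\mathcal E(t)|\ge\chi\kappa\delta/2.$$

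The proof is in Appendix A.3. The example satisfies the assumptions of [1] as well. Fixing $\chi$ and letting $\varepsilon\to0$ shows that the powers $\varepsilon^2$ and $\varepsilon^4$ cannot be raised. The term $h\chi^2\varepsilon$ in $\delta$ is the cost of a straight step along a curved river, and it is absent from the ODE.

With momentum, the condition $\sigma<1$ is stricter than linear stability. Near the river it can be replaced by the exact threshold for quadratics, which is computed in [1].

**Theorem 3 (The full stable range).** *Let $h=1$, $\alpha\in(0,1]$, and let $\eta$ be constant with*
$$\eta L\big(1+(2-\alpha)\beta_1\big)<2(2-\alpha).\tag{4}$$
*In addition to Assumptions 1 and 2, suppose that $f\in C^3$, $QHP=0$, $\|H\|\le L$, and $|\nabla^3f[a,a',a'']|\le\Lambda|a||a'||a''|/G$ for sharp $a,a',a''$. There are $c,C>0$, depending only on $(\alpha,\beta_1,\beta_2,\eta,\lambda,L,\Lambda)$, such that if $\delta\le c$, $|x(w_0)|\le cG$ and $w([0,T])\subset U$, then for $t\le T$,*
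$$|w(t)-z(t)|_{z(t)}+\frac{|\mathcal E(t)|_{z(t)}}{\chi\kappa}\le C\big(e^{-ct}|x(w_0)|+G\delta\big).$$

We turn to the loss. In the next theorem, integrands are evaluated along the actual trajectory at time $\underline t$.

**Theorem 4 (Loss decrease).** *In the setting of Theorem 1, let $T$ be a grid time and suppose $\|QHQ\|\le\ell$ on $U$. Put $\Delta_f=f(z(0))-\inf_Uf$. The following hold with constants that do not depend on $\ell$.*

*(a) If $\zeta:=\delta+h\chi\ell\le c$, then*
$$\chi\int_0^T\eta\big(\beta_2|Qg|^2+\alpha|QF^{-1}m|^2\big)dt\le(1+C\zeta)\Delta_f+C\zeta|x(w_0)|^2.\tag{5}$$
*The same bound holds with $|g(z)|$ in place of $|Qg|$.*

*(b) If $\zeta':=\delta+\chi\ell\le c$ and $I_T=\int_0^T\eta|g|^2dt$, then*
$$\left|\frac{f(w_0)-f(w(T))}{\chi(\beta_2+1/\alpha)}-I_T\right|\le C\big(\zeta'I_T+G^2\big).\tag{6}$$

Theorems 3 and 4 are proved in Appendix A.2. Theorem 2 of [1] bounds the integrated squared gradient by $2\Delta_f/(\chi\beta_2)$ for the idealized system. Part (a) gives such a bound for the true system, with leading constant $1$.

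Part (b) is two-sided, so it also limits the progress of the base optimizer ($\chi=1$, $\beta_2=\beta_1$). As $\zeta'\to0$ and $I_T/G^2\to\infty$, LITE removes $\chi(1+\alpha\beta_2)/(1+\alpha\beta_1)$ times as much loss per unit of $I_T$.

## 5 Conclusion

LITE stays within order $\delta=\chi\varepsilon(1+h\chi)$ of the river, and its projection obeys the reduced dynamics up to order $\chi^2\varepsilon\delta$. Both orders are attained. As in [1], the results assume exact gradients, slow rotation, and a trajectory that remains in $U$. We have not optimized the dependence on $\alpha$, $\beta_1$, $\beta_2$ or $L/\lambda$. Whether second-order tracking survives gradient noise is left open.

# Appendix

## A Proof

**Notations.** Replacing $f,F,P$ by $G^{-2}f(G\,\cdot),F(G\,\cdot),P(G\,\cdot)$ divides $w$ and $m$ by $G$ and preserves $\varepsilon,\lambda,L,\ell,\Lambda$. We therefore take $G=1$.

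The symbols $c,C,\lesssim,O(\cdot)$ hide only the parameters allowed in the theorem being proved. Assumptions 1 and 2 are in force, and $\varepsilon\le\kappa\le\delta$ are sufficiently small in terms of those parameters.

### A.1 Landscape Analysis

**Lemma 1.** *If $w,w'$ are joined in $U$ by a curve of $F$-length $l\le1/\varepsilon$, then*
$$|v|_{w'}\le e^{\varepsilon l/2}|v|_w,\qquad \|P(w')-P(w)\|_w+\|F(w)^{-1}F(w')-I\|_w\lesssim\varepsilon l.$$
*A segment $[w,w+d]\subset U$ with $\varepsilon|d|_w\le1$ has length at most $2|d|_w$.*

*Proof.* Along a curve $\gamma$ we have $\big|\frac{d}{d\tau}|v|_\gamma^2\big|\le\varepsilon|\dot\gamma||v|_\gamma^2$. This proves the first bound and makes all norms along the curve equivalent. Integrating $\nabla P[\dot\gamma]$ bounds the change in $P$. The matrix $Z=F(w)^{-1}F(\gamma)$ solves $\dot Z=ZF^{-1}\nabla F[\dot\gamma]$, so Grönwall's inequality bounds $Z-I$.

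On a segment, the derivative of $1/|d|_{w+\tau d}$ is at most $\varepsilon/2$ in absolute value. Hence $|d|_{w+\tau d}\le2|d|_w$. ∎

All points compared below are joined by curves with $\varepsilon l\lesssim\delta$. The base point of a norm is thus immaterial inside $O(\cdot)$.

**Lemma 2.** *On $U$,*
$$\|\nabla x-PHP\|\le3\varepsilon,\qquad\|\nabla y-QHQ\|\le3\varepsilon,\qquad\|Q\nabla x\|\le\varepsilon|x|.\tag{7}$$
*Let $z=\Phi(w)$ and $V(w)=f(w)-f(z)$. Then $|x(\psi_\tau(w))|\le e^{-(\lambda-4\varepsilon)\tau}|x(w)|$. In particular, $z\in\mathcal R$, and the path from $w$ to $z$ has length $O(|x(w)|)$. Moreover,*
$$\frac{|x(w)|^2}{2(L+4\varepsilon)}\le V(w)\le\frac{|x(w)|^2}{2(\lambda-4\varepsilon)},\tag{8}$$
$$g(z)=y(w)+O(\varepsilon|x(w)|),\qquad F(w)^{-1}\nabla f(z)=y(w)+O(\varepsilon|x(w)|).\tag{9}$$

*Proof.* We have
$$\nabla x[u]=\nabla P[u]g+PHu-PF^{-1}\nabla F[u]g,$$
and $PHQ$ is the adjoint of $QHP$. This gives the first bound in (7), and the second is symmetric. Differentiating $x=Px$ gives $Q\nabla x[u]=\nabla P[u]x$, hence the third.

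Along $\psi_\tau$, the derivative of $|x|^2$ is within $7\varepsilon|x|^2$ of $-2\langle x,Hx\rangle$. So $|x|$ decays at a rate between $\lambda-4\varepsilon$ and $L+4\varepsilon$. Since $V(w)=\int_0^\infty|x(\psi_\tau)|^2d\tau$, we obtain (8).

Finally, $|\partial_\tau y(\psi_\tau)|=|\nabla y[x]|\le3\varepsilon|x|$ and $y(z)=g(z)$. Integration and Lemma 1 give (9). ∎

The next lemma contains the two geometric cancellations.

**Lemma 3.** *The river is a $C^1$ manifold and $\Phi\in C^1(U)$. For $w\in U$, $z=\Phi(w)$ and all $v$,*
$$\|\nabla\Phi(w)-Q(w)\|+\|P_{\mathcal R}(z)-Q(w)\|\lesssim\varepsilon,\tag{10}$$
$$|\nabla\Phi(w)v-P_{\mathcal R}(z)v|\lesssim\varepsilon|P(w)v|+\varepsilon\big(\varepsilon+|x(w)|\big)|v|,\tag{11}$$
$$|\nabla V(w)^\top v-\langle x(w),v\rangle_w|\lesssim\varepsilon|x(w)||v|.\tag{12}$$

*Proof.* **Step 1: the tangent space.** In this step all projectors are taken at $z$. By (7), $\mathsf N=\nabla x(z)$ has sharp range and $\|\mathsf NQ\|\le3\varepsilon$. Its restriction $\mathsf N_s$ to the sharp space satisfies $\langle v,\mathsf N_sv\rangle\ge(\lambda-3\varepsilon)|v|^2$.

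For $w'$ near $z$, the map $P(z)$ is injective on the range of $P(w')$. Hence $\mathcal R$ is locally the zero set of the submersion $P(z)x(\cdot)$, and $T_z\mathcal R=\ker\mathsf N$. The projector onto $T_z\mathcal R$ along the sharp space is
$$J=Q-\mathsf N_s^{-1}\mathsf NQ,\qquad\text{with}\quad JQ=J,\quad QJ=Q,\quad\|J-Q\|\lesssim\varepsilon.$$
Since $PP_{\mathcal R}=P(J-Q)P_{\mathcal R}$, taking adjoints gives $\|P_{\mathcal R}P\|\lesssim\varepsilon$. The vector $v-Jv$ is sharp, so
$$|P_{\mathcal R}v-Jv|=|P_{\mathcal R}P(v-Jv)|\lesssim\varepsilon\big(|P(z)v|+\varepsilon|v|\big).\tag{13}$$

**Step 2: the variational equation.** Let $\xi=\nabla\psi_\tau(w)v$, so that $\dot\xi=-\nabla x(\psi_\tau)\xi$. Let $\xi^s,\xi^f$ be its sharp and flat parts at $\psi_\tau$. Then $\dot\xi^f=\nabla P[x]\xi-Q\nabla x[\xi]$, and (7) gives
$$|\dot\xi^f|\le2\varepsilon|x(\psi_\tau)||\xi|,\qquad\frac{d}{d\tau}|\xi^s|^2\le-2\lambda|\xi^s|^2+C\varepsilon|\xi|^2.$$
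On any finite interval $[0,\tau_1]$ these imply $\sup|\xi|^2\le C|v|^2+C\varepsilon\sup|\xi|^2$. Thus $|\xi|\lesssim|v|$ for all $\tau$. It follows that $\xi^f$ converges, at a uniform exponential rate, to
$$\xi^f_\infty=Q(w)v+O(\varepsilon|x(w)||v|).$$

**Step 3: the limit.** The vector $\hat\xi=(I-J)\xi$ is sharp at $z$. As $J\mathsf N=\mathsf NJ=0$, it solves
$$\partial_\tau\hat\xi=-\mathsf N_s\hat\xi-(I-J)\big(\nabla x(\psi_\tau)-\mathsf N\big)\xi.$$
By Lemma 2, $\psi_\tau\to\Phi$ locally uniformly. Hence $\Phi$ is continuous, and the last term tends to zero locally uniformly in $w$. By coercivity of $\mathsf N_s$, so does $\hat\xi$. Also $J\xi=JQ(z)\xi\to J\xi_\infty^f$.

Therefore $\nabla\psi_\tau$ converges locally uniformly and $\Phi\in C^1$. Using $Q(w)-Q(z)=O(\varepsilon|x(w)|)$, we get
$$\nabla\Phi(w)v=J\xi^f_\infty=Jv+O(\varepsilon|x(w)||v|).$$
Together with (13), this proves (10) and (11).

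For (12), write $\nabla V(w)^\top v=\langle g(w),v\rangle_w-\langle g(z),\nabla\Phi(w)v\rangle_z$. Since $g(z)$ is flat at $z$ and $QJ=Q$, we have $\langle g(z),Jv\rangle_z=\langle g(z),v\rangle_z$. By (9) and Lemma 1, this equals $\langle y(w),v\rangle_w+O(\varepsilon|x(w)||v|)$. ∎

### A.2 Dynamics Analysis

**Reduction to $h>0$.** Scheme (1) is a consistent one-step discretization of an ODE that is locally Lipschitz in $(w,m)$ and continuous in $t$. Suppose the flow stays in $U$ on $[0,T]$. Its image is compact, so for small $h$ the polygon also stays in $U$, and $(w,m)$ converges uniformly as $h\to0$.

By Lemma 3, the quantities $z$, $s$, $b$ and $\mathcal E=\nabla\Phi\,\mathcal D-\chi P_{\mathcal R}q$ converge too. Our constants do not depend on $h$. After halving $c$, every assertion for $h=0$ therefore follows from the one for $h>0$. When $t$ must be a grid time, take $h=t/n$.

From now on $h>0$ and $\rho=1-h\alpha$. A subscript $k$ means evaluation at time $t_k$, with $F_k,P_k,Q_k,x_k,y_k$ taken at $w_k$. Only times in $[0,T]$ are considered.

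Let $\mu_k,\nu_k$ be the sharp and flat parts of $F_k^{-1}m_k$, and let $\bar\mu_k,\bar\nu_k$ be those of $F_k^{-1}m_{k-1}$. With $u_k=\mu_k+\beta_1x_k$ and $v_k=\nu_k+\beta_2y_k$, the scheme reads
$$\mu_k=\rho\bar\mu_k+hx_k,\qquad\nu_k=\rho\bar\nu_k+hy_k,\qquad d_k:=w_{k+1}-w_k=-h\eta_k(u_k+\chi v_k).\tag{14}$$
Put $S_k=|x_k|+|\mu_k|$, $e_k=\varepsilon|d_k|(1+|d_k|)$, and $w_k^\tau=w_k+\tau d_k$ for $\tau\in[0,1]$. Lemmas 4–6 do not use the condition on $\sigma$.

**Lemma 4.** *We have $|F_k^{-1}m_k|,|F_k^{-1}s_k|\le4/\alpha$, and*
$$\varepsilon|d_k|\lesssim h\eta_k\kappa,\qquad e_k\lesssim h\eta_k\delta(S_k+|v_k|),\tag{15}$$
$$|\bar\mu_{k+1}-\mu_k|+|\bar\nu_{k+1}-\nu_k|\lesssim\varepsilon|d_k|\big(|\mu_k|+|\nu_k|\big),\tag{16}$$
$$|x(w_k^\tau)-x_k|_{w_k}\le\tau Lh\eta_k|u_k|+Ce_k.\tag{17}$$

*Proof.* Both $F_k^{-1}\nabla f(w_k)$ and $F_k^{-1}\nabla f(z_k)$ have norm at most $2$, so the first claim holds at $k=0$. If it holds at $k$, then $|d_k|\lesssim h\eta_k\chi$, which gives (15). By Lemma 1, the two norms at $k+1$ are then at most
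$$\rho(1+Ch\kappa)\frac4\alpha+2h\le\frac4\alpha.$$

Lemma 1 also gives (16), as well as $P(w_k^\tau)d_k=-h\eta_ku_k+O(\varepsilon|d_k|^2)$. For (17), integrate $\nabla x(w_k^\tau)d_k$ using this identity and (7). Changing the base point of the norm costs another $O(\varepsilon|d_k|^2)$. ∎

The third cancellation is that $m-s$ is almost sharp. To capture it, we give its flat part a weight of order $1/\kappa$. Let $\Delta_k=F_k^{-1}(m_k-s_k)$ and
$$Y_k=|\mu_k|+|\Delta_k|+c_1\kappa^{-1}|Q_k\Delta_k|.$$
Define $\bar Y_k$ in the same way from $\bar\mu_k$ and $\bar\Delta_k=F_k^{-1}(m_{k-1}-s_{k-1})$. Note that $\bar Y_0=0$.

**Lemma 5.** *For a suitable constant $c_1>0$,*
$$Y_k\le\rho\bar Y_k+Ch|x_k|,\qquad|\nu_k|+|y_k|\lesssim\sqrt{b_k}+\kappa\big(Y_k+|x_k|\big),\tag{18}$$
$$\bar Y_{k+1}\le\big(1-\tfrac34h\alpha\big)\bar Y_k+Ch\big(|x_k|+\eta_k\kappa\sqrt{b_k}\big).\tag{19}$$

*Proof.* By Lemma 1, (15) and (16), there is a constant $C_0$ such that
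$$\begin{aligned}|\bar\mu_{k+1}|&\le|\mu_k|+C_0h\eta_k\kappa\big(|\mu_k|+|\nu_k|\big),\\ |\bar\Delta_{k+1}|&\le|\Delta_k|+C_0h\eta_k\kappa|\Delta_k|,\\ |Q_{k+1}\bar\Delta_{k+1}|&\le|Q_k\Delta_k|+C_0h\eta_k\kappa|\Delta_k|.\end{aligned}$$
Choose $c_1=\alpha/(8C_0\bar\eta)$.

By (9), $\Delta_k=\rho\bar\Delta_k+hx_k+O(h\varepsilon|x_k|)$. Since $Q_kx_k=0$ and $\varepsilon\le\kappa$, this proves the first part of (18). Next, $F_k^{-1}s_k=\mu_k+\nu_k-\Delta_k$, so (10) and Lemma 1 give
$$\nu_k-Q_k\Delta_k=P_{\mathcal R}(z_k)F(z_k)^{-1}s_k+O\big(\varepsilon(|\nu_k|+Y_k)\big).$$
Also $|g(z_k)|\le2|P_{\mathcal R}(z_k)g(z_k)|$ by (10) at $w=z_k$. These facts and (9) prove the second part of (18).

Adding the three displayed inequalities with their weights now yields
$$\bar Y_{k+1}\le(1+h\alpha/4)Y_k+Ch\big(|x_k|+\eta_k\kappa\sqrt{b_k}\big).$$
The first part of (18) turns this into (19). ∎

**Lemma 6.** *Let $A_k=|x_k|+\bar Y_k+\delta\sqrt{b_k}$. For $t\in[t_k,t_{k+1})$, we have $|w(t)-z(t)|\lesssim A_k$ and*
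$$\mathcal E(t)=\chi P_{\mathcal R}(z(t))(\Delta_k-\mu_k)+O(\kappa A_k)=O(\chi\kappa A_k).\tag{20}$$

*Proof.* By (15) and (18), each of $Y_k$, $S_k$, $\delta|v_k|$ and $e_k$ is $O(A_k)$. Then (17) gives $|x(w(t))|\lesssim A_k$, and Lemma 2 gives the distance bound.

Write $\nabla\Phi=\nabla\Phi(w(t))$ and $P_{\mathcal R}=P_{\mathcal R}(z(t))$. Both equal $Q_k+O(\kappa)$, by (10), (15) and Lemma 1. Decompose
$$\mathcal E(t)=\nabla\Phi\,u_k+\chi(\nabla\Phi-P_{\mathcal R})v_k+\chi P_{\mathcal R}(v_k-q_k).$$
The first term is $O(\kappa A_k)$ because $u_k$ is sharp. For the second, $|P(w(t))v_k|\lesssim\kappa|v_k|$ and $|v_k|\lesssim1$. So (11) bounds it by $C\chi\varepsilon(\kappa|v_k|+|x(w(t))|)\lesssim\kappa A_k$.

For the third term, Lemmas 1 and 4 and (9) give
$$q_k=F_k^{-1}s_k+\beta_2y_k+O(\varepsilon|x_k|)=v_k+\mu_k-\Delta_k+O(\varepsilon|x_k|).$$
This proves the first equality in (20). The second follows from
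$$|P_{\mathcal R}(\Delta_k-\mu_k)|\lesssim|Q_k\Delta_k|+\kappa Y_k\lesssim\kappa Y_k.\qquad∎$$

It remains to control the sharp gradient.

**Lemma 7.** *Suppose $\sigma\le\bar\sigma$. For a suitable $\theta\in(0,1]$, the energy*
$$E_k=V(w_k)+\frac{\rho\eta_k}2|\bar\mu_k-\theta x_k|^2$$
*satisfies*
$$E_{k+1}\le(1-h\iota_k)E_k-ch\eta_kS_k^2+Ch\eta_k\delta^2|v_k|^2.\tag{21}$$

*Proof.* We drop the index $k$. Until $\theta$ is chosen, constants are independent of it. Let $\mathrm{Err}$ denote any term $O(e(S+e))$, and put
$$D=(\beta_1+\theta)|x|^2+\alpha|\mu|^2,\qquad\mathcal T=\theta S\big(|\mu|+\theta|x|\big)\lesssim\sqrt\theta\,D.$$

Since $x(w^\tau)$ is sharp at $w^\tau$, (12) and Lemma 1 give
$$\nabla V(w^\tau)^\top d=-h\eta\langle x(w^\tau),u\rangle_{w_k}+O\big(e|x(w^\tau)|\big).$$
Integrating and using (17),
$$V(w_{k+1})\le V(w_k)-h\eta\langle x,u\rangle+\tfrac L2h^2\eta^2|u|^2+\mathrm{Err}.$$

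By (16) and (17), $\bar\mu_{k+1}-\theta x_{k+1}=\mu-\theta x+O(h\theta S)+O(e)$. Since $S+e\lesssim1$, Lemma 1 then gives
$$|\bar\mu_{k+1}-\theta x_{k+1}|^2\le|\mu-\theta x|^2+Ch\mathcal T+\mathrm{Err}.$$
From (14), $\rho(\mu-\bar\mu)=h(x-\alpha\mu)$. Hence we have the exact identity
$$\tfrac\rho2\big(|\mu-\theta x|^2-|\bar\mu-\theta x|^2\big)=h\langle x-\alpha\mu,\mu-\theta x\rangle-\tfrac\rho2|\mu-\bar\mu|^2.\tag{22}$$
Cauchy–Schwarz gives $\frac L2h\eta|u|^2\le\sigma(\alpha|\mu|^2+\beta_1|x|^2)$. Combining these estimates with $\eta_{k+1}\le\eta$, we obtain
$$E_{k+1}-E_k\le-h\eta\big((1-\sigma)D-C\mathcal T\big)-\tfrac{\rho\eta}2|\mu-\bar\mu|^2+\mathrm{Err}.$$

To bound $E_k$, use (8) with $\varepsilon\le\lambda/16$, the inequality $|\bar\mu-\theta x|^2\le2|\mu-\theta x|^2+2|\mu-\bar\mu|^2$, and $h\alpha\le1$. They give
$$h\iota E_k\le h\eta\big(\tfrac23(1-\sigma)D+C\mathcal T\big)+\tfrac{\rho\eta}2|\mu-\bar\mu|^2.$$
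Add the last two inequalities, and fix $\theta$ so that the terms $C\mathcal T$ total at most $\frac16(1-\bar\sigma)D$. Then
$$E_{k+1}\le(1-h\iota)E_k-ch\eta S^2+\mathrm{Err}.$$
By (15), $|\mathrm{Err}|\lesssim h\eta(\delta S^2+\delta S|v|+\delta^2|v|^2)$. Young's inequality gives (21). ∎

**Proof of Theorem 1.** Squaring (19) and using convexity,
$$\bar Y_{k+1}^2\le\big(1-\tfrac34h\alpha\big)\bar Y_k^2+Ch\big(|x_k|^2+\eta_k\delta^2b_k\big).\tag{23}$$
By (18), $|v_k|^2\lesssim b_k+\bar Y_k^2+|x_k|^2$. Let $\tilde E_k=E_k+\delta\eta_k\bar Y_k^2$. Since $\iota_k\le\alpha/2$, (21) and (23) give
$$\tilde E_{k+1}\le(1-h\iota_k)\tilde E_k-h\eta_k\Big[(c-C\delta)S_k^2+\delta\big(\tfrac\alpha4-C\delta\big)\bar Y_k^2\Big]+Ch\eta_k\delta^2b_k.$$
The bracket is nonnegative for small $\delta$.

Define $\hat M_0=|x_0|^2$ and $\hat M_{k+1}=(1-h\iota_k)\hat M_k+h\eta_k\delta^2b_k$. Induction and (8) give $|x_k|^2\lesssim\tilde E_k\lesssim\hat M_k$. Insert this into (23). Since $\frac34\alpha-\iota_k\ge\alpha/4$, a second induction gives $\bar Y_k^2\lesssim\hat M_k$.

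The kernel $K$ changes by a factor of at most $e^{1/2}$ over one step. Unrolling $\hat M_k$ therefore shows that $A_k^2\lesssim M(t)$ for $t\in[t_k,t_{k+1})$. Lemma 6 now proves (3).

The final assertion follows from $b\lesssim1$, $\eta(\underline\tau)\lesssim\iota(\tau)$, and $\int_0^tK(t,\tau)\iota(\tau)\,d\tau\le1$. ∎

**Proof of Theorem 3.** We first show that $H_s=PHP=F^{-1}P^\top\nabla^2f\,P$ varies slowly. Differentiating $\nabla^2f[Qa',Pa'']=0$ in a direction $a$ gives
$$\nabla^3f[a,Qa',Pa'']=O(\varepsilon|a||a'||a''|).$$
By symmetry of the third derivative,
$$\nabla^3f[d,Pa',Pa'']=\nabla^3f[Pd,Pa',Pa'']+\nabla^3f[Pa',Qd,Pa''].$$
Thus $\|\nabla H_s[d]\|\lesssim|Pd|+\varepsilon|d|$, and $H_s$ changes by $O(S_k+\delta)$ along step $k$.

For a scalar curvature $a\in[\lambda,L]$, the scheme acts on $(x,\bar\mu)$ by
$$\mathsf B(a)=\begin{pmatrix}1-\eta a(1+\beta_1)&-\eta a\rho\\1&\rho\end{pmatrix}.$$
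Its determinant is $\rho(1-\eta a\beta_1)<1$. Its characteristic polynomial equals $\eta a(1+\alpha\beta_1)>0$ at $1$. At $-1$ it equals $2(2-\alpha)-\eta a(1+(2-\alpha)\beta_1)$, which is positive by (4). So both eigenvalues lie in the open unit disc. By compactness there is an integer $n$ with $\|\mathsf B(a)^n\|_2\le1/4$ for all $a\in[\lambda,L]$.

Let $X_k=(x_k,\bar\mu_k)$. Lemma 4 gives $|X_{j+1}|\lesssim|X_j|+\delta$. Hence, on a window $k\le j\le k+n$, both $|X_j|$ and the change in $H_s$ are $O(|X_k|+\delta)$. Integrating (7) along each step and using (16),
$$X_{j+1}=\mathsf B(H_s(w_k))X_j+O(|X_k|^2+\delta).$$
Both components of $X_k$ are sharp at $w_k$, where $H_s(w_k)$ is self-adjoint. Diagonalizing it and applying Lemma 1 gives
$$|X_{k+n}|\le\tfrac13|X_k|+C\big(|X_k|^2+\delta\big).$$
For small $|x_0|$ and $\delta$, induction over windows yields $|X_k|\lesssim e^{-ck}|x_0|+\delta$. By (19) and $b_k\lesssim1$, the same bound holds for $\bar Y_k$ and $A_k$, with a smaller $c$. Lemma 6 completes the proof. ∎

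**Proof of Theorem 4.** Let $T=nh$ and write $[a]=\sum_{k<n}h\eta_ka_k$. By (12), the derivative of $f\circ\Phi=f-V$ in direction $d$ is $\langle y,d\rangle+O(\varepsilon|x||d|)$. Integrate this over step $k$, using (7) and (17). The result is
$$\langle y_k,d_k\rangle+O\big((\ell+\varepsilon)|d_k|^2+\varepsilon|d_k|(S_k+|v_k|)\big).$$
Since $|d_k|\lesssim h\eta_k(S_k+\chi|v_k|)$, it follows that
$$f(z_{k+1})-f(z_k)=-h\eta_k\chi\langle y_k,v_k\rangle+O\big(h\eta_k\zeta(S_k^2+\chi|v_k|^2)\big).\tag{24}$$
Summing (21) also gives
$$[S^2]\lesssim|x_0|^2+\delta^2[|v|^2].\tag{25}$$

*(a)* Let $N_k^2=\beta_2|y_k|^2+\alpha|\nu_k|^2$, so that $|v_k|+|\nu_k|\lesssim N_k$. The flat version of (22), with $\theta=0$, gives
$$\tfrac\rho2\big(|\nu_k|^2-|\bar\nu_k|^2\big)\le h\langle y_k-\alpha\nu_k,\nu_k\rangle.$$
By (16) and Lemma 1,
$$\chi\big(|\bar\nu_{k+1}|^2-|\nu_k|^2\big)\le C\kappa|d_k|\big(|\nu_k|+\varepsilon|d_k|\big)\lesssim h\eta_k\kappa\big(S_k^2+\chi N_k^2\big).$$
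Together with (24), these show that $W_k=f(z_k)+\frac\rho2\chi\eta_k|\bar\nu_k|^2$ satisfies
$$W_{k+1}-W_k\le-(1-C\zeta)h\eta_k\chi N_k^2+C\zeta h\eta_kS_k^2.$$
Sum over $k$, and use $W_0=f(z_0)$, $W_n\ge\inf f$ and (25). This proves (5).

The variant follows from (25), because (9) gives $\chi|g(z_k)|^2\le(1+C\varepsilon)\chi|y_k|^2+C\kappa|x_k|^2$.

*(b)* The momentum lag $\gamma_k=y_k-\alpha\nu_k$ equals $\rho(y_k-\alpha\bar\nu_k)$. By (7), (16) and Lemma 1,
$$|\gamma_{k+1}|\le\rho|\gamma_k|+Ch\zeta'(S_k+|v_k|),\qquad|\gamma_0|\le1.$$
Thus $|\gamma_k|\le\rho^k+\tilde\gamma_k$, where $\tilde\gamma$ solves this recursion with equality and $\tilde\gamma_0=0$. Square that recursion, multiply by $\eta_{k+1}\le\eta_k$, and sum. This gives $[\tilde\gamma^2]\lesssim\zeta'^2[S^2+|v|^2]$.

We also have $v_k=(\beta_2+1/\alpha)y_k-\gamma_k/\alpha$ and $[\rho^k]\lesssim1$. With (25) and small $\zeta'$, these imply
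$$[|v|^2]\lesssim I_T+1,\qquad[S^2]\lesssim1+\delta^2I_T,\qquad[\tilde\gamma^2]\lesssim\zeta'^2(I_T+1).$$
Since $[|y|^2]=I_T-[|x|^2]$ and $|y_k|\le1$, Cauchy–Schwarz gives
$$[\langle y,v\rangle]=(\beta_2+1/\alpha)I_T+O(\zeta'I_T+1).$$
Summing (24) and using $0\le V\lesssim1$ proves (6). ∎

### A.3 Analysis on a Circular River

**Proof of Theorem 2.** **Step 1: the landscape.** Let $R=4/\varepsilon$. In polar coordinates on the universal cover of the annulus $|r-R|<1$, take
$$f=\tfrac12(r-R)^2-R\vartheta.$$
In the orthonormal polar frame,
$$\nabla f=\begin{pmatrix}r-R\\-R/r\end{pmatrix},\qquad\nabla^2f=\begin{pmatrix}1&R/r^2\\R/r^2&1-R/r\end{pmatrix}.$$
Identify $\mathbb R^2$ with $\mathbb C$. The top eigenvector is $e^{i\Theta}$, where $\Theta=\vartheta+\varphi(r)$ and $\varphi=\frac12\arctan(2/r)$. For large $R$, its eigenvalue lies in $[1,6/5]$, while $|\nabla f|\le2$ and $|\nabla\Theta|\le2/R=\varepsilon/G$. So Assumption 2 holds. The value $G=2$ only changes constants in the preceding lemmas.

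We identify sharp and flat vectors with their real coefficients along $e^{i\Theta}$ and $ie^{i\Theta}$. Then
$$x=(r-R)\cos\varphi-\tfrac Rr\sin\varphi,\qquad\frac{dx}{dr}=1+O(\varepsilon^2),\qquad y=-1+O(\varepsilon).$$
The river is therefore $r=r_*$, with $r_*=R+O(\varepsilon)$. The flow $\psi$ moves $r$ monotonically to $r_*$, and changes $\vartheta$ by a continuous function of the initial radius of size $O(\varepsilon^2)$. Let $U$ consist of the points whose limit has $|\vartheta|<2$. This set is open, embeds in the plane, and satisfies Assumption 1.

Start at $w_0=r_*$. Here $\sigma\le3/4$, so Theorem 1 gives $r=R+O(\delta)$ while the trajectory is in $U$. Also $|m+\nabla f|\le10$, so the speed is at most $5\chi/2$ and $|\dot\vartheta|\le3\kappa/4$. Hence the trajectory stays in a compact subset of $U$ up to time $1/\kappa$.

The proof of Theorem 1 gives $A_k\lesssim\delta$. Thus $x_k,\mu_k,\bar\mu_k,\Delta_k$ are $O(\delta)$, and $Q_k\Delta_k=O(\kappa\delta)$.

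**Step 2: the rotating frame.** Put $\Omega_k=-\eta\chi v_k/R=O(\kappa)$. Then
$$e^{-i\vartheta_k}w_{k+1}=r_k+he^{i\varphi_k}(-\eta u_k+iR\Omega_k).$$
Since $R\sin\varphi_k=1+O(\delta)$, the real part is $r_k-h(\eta u_k+\Omega_k)+O(h\delta^2)$. The imaginary part is $hR(\Omega_k+O(\kappa\delta))$. Taking the modulus and the argument, and using $hR\kappa^2\le4\delta$, we get
$$x_{k+1}=x_k-h\eta u_k+h\big(\tfrac12hR\Omega_k^2-\Omega_k\big)+O(h\delta^2),$$
$$\omega_k:=\Theta_{k+1}-\Theta_k=h\Omega_k+O(h\kappa\delta).$$
The momentum satisfies $\bar\mu_{k+1}+i\bar\nu_{k+1}=e^{-i\omega_k}(\mu_k+i\nu_k)$. Hence
$$\bar\mu_{k+1}=\mu_k+h\Omega_k\nu_k+O(h\delta^2),\qquad\bar\nu_{k+1}=\nu_k+O(h\delta^2).$$

Write $o_k$ for any term $O(\delta+e^{-ct_k})$, where $c$ may decrease from line to line. We use the following consequence of summing a geometric series. If a linear recursion contracts by a factor $1-ch$, starts at $O(a)$, and has forcing $ha\,o_k$, then its solution is $a\,o_k$.

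Applied to $\nu_{k+1}=\rho\nu_k-h+O(h\delta)$, this gives $\nu_k=-4+o_k$. Thus $\Omega_k=\Omega+\kappa o_k$, with $\Omega=5\kappa/16$.

**Step 3: the distance.** With $\mu_k=\rho\bar\mu_k+hx_k$, we now have
$$x_{k+1}=x_k-\tfrac h4(\mu_k+x_k)+h\big(\tfrac12hR\Omega^2-\Omega\big)+h\delta o_k,$$
$$\bar\mu_{k+1}=\mu_k-4h\Omega+h\delta o_k.$$
In the coordinates $(x,\frac12\sqrt\rho\,\bar\mu)$, the linear part is
$$\Big(1-\frac h4-\frac{h^2}8\Big)I+\frac{h\sqrt\rho}2\begin{pmatrix}0&-1\\1&0\end{pmatrix}+\frac{h^2}8\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$
The first coefficient is at least $5/8$, so the norm is at most $1-h/4+h^2/5\le1-h/20$.

Without the terms $o_k$, the fixed point has $\mu=4x_*-16\rho\Omega$. Since $R\Omega=5\chi/4$, solving for $x_*$ gives
$$x_*=\frac\kappa{16}\Big(12-4h+\frac52h\chi\Big)\ge\frac5{32}\delta.$$
Therefore $x_k=x_*+\delta o_k$. For $t_k\ge C$ and small $\delta$, we obtain $|w_k-z_k|\ge|r_k-r_*|\ge\delta/7$.

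**Step 4: the tracking error.** Write $\Delta_k=(\Delta'_k+i\Delta''_k)e^{i\Theta_k}$. By (9),
$$\Delta'_{k+1}+i\Delta''_{k+1}=\rho e^{-i\omega_k}(\Delta'_k+i\Delta''_k)+hx_{k+1}+O(h\varepsilon\delta).$$
The real part gives $\Delta'_k=4x_*+\delta o_k$. The imaginary part then gives
$$\Delta''_k=-16\rho\,\Omega x_*+\kappa\delta\big(o_k+O(1/\chi)\big).$$
Since $\rho\ge3/4$, we have $16\rho\,\Omega x_*\ge\frac{75}{128}\kappa\delta$.

At a grid time, $P_{\mathcal R}(z_k)=Q_k+O(\varepsilon)$ by (10). So (20) becomes $\mathcal E(t_k)=\chi Q_k\Delta_k+O(\kappa\delta)$. Consequently,
$$|\mathcal E(t_k)|\ge\chi\kappa\delta\Big(\frac{75}{128}-|o_k|-\frac C\chi\Big)\ge\frac12\chi\kappa\delta$$
once $t_k$ and $\chi$ are large enough and $\delta$ is small enough. All constants are uniform in $h$, so the case $h=0$ follows from the reduction in Appendix A.2. ∎
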